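# The Distribution of the Toll in Optimal Discrete Uniform Generation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rolling a fair $n$-sided die with fair coin flips takes at best $\log_2 n+t_n$ flips on average, where the toll $t_n$ oscillates between $0$ and $2$. This article studies how its values are distributed. The toll has the same limit law over all dice (in logarithmic density), over batches of a fixed die whose size is not a power of two, and over permutations of growing size. We prove that this law has a density. The density is positive almost everywhere on $[0,2]$ and belongs to $L^p$ for every finite $p$, yet it is essentially unbounded on every subinterval. Its value at almost every $t$ is obtained by counting the jumps of the limiting toll function that cross the level $t$.

---

An optimal dice roller wastes less than two bits, but the exact waste depends erratically on the size of the die. Someone who rolls dice in batches, or draws a permutation with a single roll, meets this dependence at a point that is in effect random. It is then natural to ask for the distribution of the waste. Is it spread over the whole range, or does it concentrate on a set of measure zero, as often happens with quantities built from binary digits?

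**The toll.** Knuth and Yao [8] determined the least expected number $u_n$ of flips needed to draw uniformly from $n$ values, and showed that $t_n=u_n-\log_2 n$ lies in $[0,2)$. Lumbroso [10] attained this cost with the Fast Dice Roller. He described the toll as a constant plus a periodic fluctuation in $\log_2 n$, whose Fourier coefficients involve the zeta function, and he applied the algorithm to the ranges $n^j$ and $n!$.

Bacher, Bodini, Hwang and Tsai [2] analyzed the total number of flips in a shuffle built on such rolls. Brand [4] located families of peaks of $u_n$ and gave sharp upper bounds, and Huber and Vargas [7] also bounded $u_n$. To our knowledge, the distribution of the values of the toll has not been studied.

**Occupation measures.** The law of a function at a random point is called its occupation measure. The best-known function of this kind is Takagi's, which governs the average binary digit sum. Buczolich [5] proved that its occupation measure is singular.

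Absolute continuity of such measures is usually proved by counting close pairs of values, with the help of an average over a parameter. This is how Solomyak [12], and Peres and Solomyak [11], treat the series $\sum\pm\lambda^k$ for almost every $\lambda\in(1/2,1)$. Nonlinearity can sometimes replace the parameter, as in the work of Algom, Rodriguez Hertz and Wang [1] on self-conformal measures.

The toll has no parameter, and it is a borderline case: at resolution $2^{-k}$ its pieces overlap only about $k$ times on average, rather than exponentially often. It is also built from subsums of $\sum k2^{-k}$, which have exact coincidences. These were studied, following questions of Erdős and Graham, by Borwein and Loring [3] and by Tengely, Ulas and Zygadło [13].

**Our contribution.** The existence of the limit law is a routine consequence of equidistribution (Theorem 1). The main result is that this law is equivalent to Lebesgue measure on $[0,2]$, with a density that lies in every $L^p$, $p<\infty$, and is given almost everywhere by a counting formula (Theorem 2). The proof also counts close pairs. Its main step is to flip the digits on which two numbers agree, which separates their tolls by a small, controlled amount. We then construct many exact coincidences and use them to show that the density is essentially unbounded on every subinterval (Theorem 3).

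## 1. The toll and its limit law

We write $\lg$ for $\log_2$. For $x\geqslant0$ with binary expansion $x=\sum_{i\in\mathbb Z}x_i2^{-i}$, taken to be finite when possible, let
$$
\nu(x)=\sum_i i\,x_i2^{-i},\qquad\text{and, for }x>0,\qquad \tau(x)=\frac{\nu(x)}{x}+\lg x .
$$
On $[0,1)$ we have $\nu(x)=\sum_{k\geqslant0}\{2^kx\}2^{-k}\in[0,2)$. The theorem of Knuth and Yao gives $u_n=n\,\nu(1/n)$, so that
$$
t_n=\tau(1/n).
$$
Since $\nu(2x)=2\nu(x)-2x$, we have $\tau(2x)=\tau(x)$. Let $\mu$ be the law of $\tau(2^U)$, where $U$ is uniform on $[0,1)$.

**Theorem 1.** *Let $\varphi$ be continuous, and let $d\geqslant3$ be an integer that is not a power of two. As $N\to\infty$, each of*
$$
\frac1{\ln N}\sum_{n\leqslant N}\frac{\varphi(t_n)}n,\qquad
\frac1N\sum_{j\leqslant N}\varphi(t_{d^j}),\qquad
\frac1N\sum_{n\leqslant N}\varphi(t_{n!})
$$
*tends to $\int\varphi\,d\mu$.*

*Proof.* The function $y\mapsto\varphi(\tau(2^{-y}))$ is bounded, has period $1$, and is continuous outside a countable set. It is therefore Riemann integrable, with mean $\int\varphi\,d\mu$. By Weyl's criterion [9], it suffices to show that the corresponding averages of $e^{2\pi ihy}$ tend to $0$ for each integer $h\ne0$.

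In the first case, $\sum_{n\leqslant N}n^{-1+2\pi ih/\ln2}$ is bounded. In the second, $\lg d$ is irrational. The third is Benford's law for factorials [6], in base two. Indeed, the second derivative of $\lg\Gamma(x+1)$ has order $1/x$, so van der Corput's estimate [9] bounds the sum over $(N,2N]$ by $O_h(\sqrt N)$. ∎

*Remark.* If $n$ is uniform in $[2^k,2^{k+1})$ and $k\to\infty$, then $t_n$ converges in law to $\tau(1/X)$, with $X$ uniform on $[1,2)$. This law lies between $(\ln2)\mu$ and $(2\ln2)\mu$. Its density therefore has the same positivity, integrability and unboundedness properties as that of $\mu$.

*Remark.* The toll per die in a batch of $j$ dice is $t_{d^j}/j$. Its oscillations thus have order $1/j$, rather than the order $1/j^2$ stated in [10, Theorem 3].

## 2. Analysis of the density

At each odd integer $q$, the function $\tau$ jumps downwards across the interval
$$
J_q=[\,\tau(q),\ \tau(q)+2/q\,].
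$$

**Theorem 2.** *The law $\mu$ has a density $f$, supported on $[0,2]$, with the following properties.*

1. *$f\in L^p$ for every $1\leqslant p<\infty$.*
2. *$f>0$ almost everywhere on $[0,2]$.*
3. *For almost every $t$,*
$$
f(t)=\lim_{Q\to\infty}\frac{\#\{q\leqslant Q:\ q\text{ odd},\ t\in J_q\}}{\ln Q}.
$$

We first cover the values of $\tau$ by a tree of intervals, which gives approximate densities $g_K$. A crude estimate shows that their norms grow by at most a constant factor when $K$ doubles. We then show that two jumps of comparable size rarely meet, and this makes the successive changes summable.

The notation $F\ll G$ means $F=O(G)$, and $F\asymp G$ means $F\ll G\ll F$. In this section, implied constants depend at most on $p$.

### 2.1 A tree of overlapping intervals

Regard the positive integers as the nodes of a binary tree, in which $m$ has children $2m$ and $2m+1$. The nodes of *level* $k$ are those in $[2^k,2^{k+1})$.

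For a node $m$ of level $k$, put $\lambda_m=-\nu(m)/m\geqslant0$. With $x=m2^{-k}$, we have $\lambda_m=k-\nu(x)/x\in[k-2,k]$. If $0\leqslant z<1$, then $\nu(m+z)=\nu(m)+\nu(z)$, and so
$$
\tau(m+z)-\tau(m)=\frac{\lambda_mz+\nu(z)}{m+z}+\lg\Bigl(1+\frac zm\Bigr)\geqslant0. \tag{1}
$$
Let $I_m$ be the closed interval from $\tau(m)$ to the left limit $\tau((m+1)^-)$. Its length is
$$
|I_m|=\frac{\lambda_m+2}{m+1}+\pi_m,\qquad\text{where }\pi_m=\lg\Bigl(1+\frac1m\Bigr).
$$

**Lemma 1.** *We have $I_1=[0,2]$ and, for every $m$,*
$$
I_{2m}\cup I_{2m+1}=I_m,\qquad I_{2m}\cap I_{2m+1}=J_{2m+1},\qquad \tau([m,m+1))\subset I_m .
$$

*Proof.* The first claim is a direct computation. Since $\tau(2x)=\tau(x)$, the interval $I_m$ shares its left end with $I_{2m}$ and its right end with $I_{2m+1}$.

Let $q=2m+1$. Then $\nu(q)=\nu(2m)$ and $\nu(q^-)=\nu(2m)+2$, so $I_{2m}$ ends at $\tau(q)+2/q$. Moreover $\tau(q)=\tau(m+\frac12)\geqslant\tau(m)$ and $|I_q|\geqslant3/(q+1)\geqslant2/q$. This gives the union and the intersection.

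Finally, if $x\in[m,m+1)$, then $\tau(x)=\lim_k\tau(\lfloor2^kx\rfloor)$, and each $\lfloor2^kx\rfloor$ is a descendant of $m$. ∎

Put $\delta_k=k2^{-k}$ and $w_m=\pi_m/|I_m|$. For $m$ of level $k\geqslant1$, the formula for $|I_m|$ gives
$$
\frac{\delta_k}2\leqslant|I_m|\leqslant\frac{k+4}m\leqslant5\delta_k,\qquad
|I_m|=\frac km+O(2^{-k}),\qquad
w_m=\frac1{k\ln2}+O(k^{-2}), \tag{2}
$$
and $w_m\asymp1/k$. If $c$ has level $s$, if $R$ is a power of two, and if $0\leqslant v<R$, then (1) gives
$$
\tau(Rc+v)=\tau(c)+\frac{sv}{Rc}+O(2^{-s}). \tag{3}
$$
Thus the values below $c$ are close to an arithmetic progression whose step depends on $c$. This dependence is what will keep different branches out of step.

Let $\mu_m$ be the image under $\tau$ of the measure $dx/(x\ln2)$ on $[m,m+1)$. It has mass $\pi_m$ and is carried by $I_m$. Also $\mu_1=\mu$ and $\mu_m=\mu_{2m}+\mu_{2m+1}$.

For a set $A$ of nodes of a common level, let $A_K$ be the set of their descendants at level $K$, and define
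$$
N_K^A=\sum_{a\in A_K}\mathbf 1_{I_a},\qquad g_K^A=\sum_{a\in A_K}w_a\mathbf 1_{I_a}\asymp\frac{N_K^A}K .
$$
We write $m$ for the set $\{m\}$. The function $g_K^m$ spreads the mass of each $\mu_a$ uniformly over $I_a$. Hence $g^m_K(t)\,dt$ converges weakly to $\mu_m$.

### 2.2 A first estimate of the overlaps

Call an ordered pair $(a,a')$ of nodes of level $K$ *near* if $|\tau(a)-\tau(a')|\leqslant L\delta_K$, where $L$ is a sufficiently large absolute constant.

**Lemma 2.** *Let $A$ consist of $n$ nodes of level $j\geqslant1$, and let $j\leqslant K\leqslant8j$. For $1\leqslant p<\infty$,*
$$
\|N_K^A\|_p\ll n\,\delta_j^{1/p}.
$$
*The number of near pairs in $A_K\times A_K$ is $O(n^22^{K-j})$.*

*Proof.* Cut the line into consecutive *bins* of length $\delta_K/4$. Let $n_b$ count the nodes $a\in A_K$ with $\tau(a)$ in bin $b$. By (2), the interval of such a node covers bin $b+1$ and is contained in bins $b,\dots,b+20$. Hence
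$$
\|N_K^A\|_p^p\asymp\delta_K\sum_bn_b^p,\qquad
\sum_{a\in A_K}\sup_{I_a}\,(N_K^A)^{p-1}\ll\sum_bn_b^p. \tag{4}
$$
By Lemma 1,
$$
N^A_{K+1}=N^A_K+\sum_{a\in A_K}\mathbf 1_{J_{2a+1}}\leqslant2N^A_K. \tag{5}
$$
Since $|J_{2a+1}|\leqslant2^{-K}$, the mean value theorem and (4) give
$$
\|N^A_{K+1}\|_p^p-\|N^A_K\|_p^p\ll2^{-K}\sum_bn_b^p\ll\frac1K\|N^A_K\|_p^p .
$$
The product of the factors $1+O(1/K)$ over $j\leqslant K<8j$ is bounded, and $\|N_j^A\|_p\ll n\delta_j^{1/p}$ by the triangle inequality. This proves the first claim.

The two members of a near pair lie $O(1)$ bins apart. The number of near pairs is therefore $\ll\sum n_b^2\ll n^2\delta_j/\delta_K\leqslant n^22^{K-j}$. ∎

### 2.3 Collisions are rare

Call an ordered pair of nodes of level $K$ a *collision* if
$$
|\tau(a)-\tau(a')|\leqslant2^{1-K}.
$$
Two odd nodes $q,q'$ of level $K$ form a collision whenever $J_q$ meets $J_{q'}$. By Lemma 1, the ancestors of a collision at any positive level form a near pair.

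Throughout this subsection, $4j\leqslant K\leqslant8j$ and $r=\lfloor\frac12\lg j\rfloor$. For sets $A,B$ of nodes of level $j$, let $X(A,B)$ count the collisions in $A_K\times B_K$. Lemma 2 gives $X(m,m')\ll2^{K-j}$, and our aim is to improve on this bound. For bounded $j$ the next three lemmas follow from Lemma 2, so their proofs assume that $j$ is large.

We begin with nodes whose progressions (3) have almost the same step.

**Lemma 3.** *If $m,m'$ have level $j$ and $2\leqslant|m-m'|\leqslant2^{j-r}$, then*
$$
X(m,m')\ll2^{-r/6}\,2^{K-j}.
$$

*Proof.* Represent a pair $(a,a')$ of descendants at level $K$ by $x=a2^{-K}$ and $x'=a'2^{-K}$. Put $y=\nu(x)$ and $y'=\nu(x')$. Then $\tau(a)=\Phi(x,y)$, where
$$
\Phi(x,y)=\frac yx+\lg x,\qquad(x,y)\in[1,2]\times[0,2].
$$
Choose the integer $h$ with $2^{-h-1}<|m-m'|2^{-j}\leqslant2^{-h}$. Then $r\leqslant h<j$, and $|x-x'|\asymp2^{-h}$ for all the pairs considered.

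Put $s=K-h$, so that $s\geqslant3j$ and $s+r\leqslant K$. A position $i\in\{s+1,\dots,s+r\}$ is *shared* if $x_i=x'_i$.

*Pairs with at least $r/6$ shared positions.* Declare two pairs equivalent if one is obtained from the other by flipping some shared digits, in both numbers at once. Each class has at least $2^{r/6}$ members.

Suppose that $(x,x')$ is a collision, and let $(x+\xi,x'+\xi)$ be another member of its class. Then $\xi=\sum_{s<i\leqslant s+r}e_i2^{-i}$ with $e_i\in\{0,\pm1\}$, and $2^{-s-r}\leqslant|\xi|<2^{-s}$. Both $y$ and $y'$ change by
$$
\eta=\sum_i i\,e_i2^{-i}=s\xi+O(2^{-s}).
$$
Since $2^r\leqslant\sqrt j$, we get $\sqrt j\,2^{-s}\ll|\eta|\ll j2^{-s}$.

The identity $y=x(\tau(x)-\lg x)$ and the collision give $|y-y'|\ll2^{-h}$. We also have
$$
\Phi(x+\xi,y+\eta)-\Phi(x,y)=\frac\eta{x+\xi}+\int_0^\xi\Phi_x(x+u,y)\,du,
$$
and the partial derivative $\Phi_x$ is Lipschitz. Subtracting the same formula for $(x',y')$, we see that the flips change $\tau(x)-\tau(x')$ by
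$$
\frac{\eta\,(x'-x)}{(x+\xi)(x'+\xi)}+O(2^{-s-h}).
$$
As $s+h=K$, the absolute value of this change lies between constant multiples of $\sqrt j\,2^{-K}$ and $j2^{-K}$. For large $j$, the new pair is therefore near but is not a collision.

Thus a class containing a collision contains only one, and all its members are near. By Lemma 2, there are $O(2^{-r/6}2^{K-j})$ such classes.

*Pairs with fewer than $r/6$ shared positions.* By Lemma 2, there are $O(2^{s-j})$ choices for the ancestors $(c,c')$ of a collision at level $s$. Write its ancestors at level $s+r$ as $(2^rc+v,\,2^rc'+v')$. They are near, so (3) gives
$$
\frac{c'}c\,v-v'=\kappa+O(1),
$$
where $\kappa$ depends only on $(c,c')$. Since $c'/c=1+O(2^{-r})$ and $v<2^r$, there are $O(1)$ possible values of $v-v'$.

Signed sums of a given set of powers of two are all distinct. Hence $(v,v')$ is determined by $v-v'$, the set of shared positions, and the digits in those positions. The number of choices for the last two is at most
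$$
\sum_{l<r/6}\binom rl2^l\leqslant8^{r/6}\sum_{l=0}^r\binom rl4^{-l}=2^{r/2}(5/4)^r\leqslant2^{5r/6}.
$$
Each pair of level $s+r$ has $O(2^{K-s-r})$ collisions below it, again by Lemma 2. The total is $\ll2^{s-j}\,2^{5r/6}\,2^{K-s-r}=2^{K-j-r/6}$. ∎

Progressions with different steps can meet often only if the ratio of their steps is close to a simple fraction. We reduce this case to the previous one.

**Lemma 4.** *Let $A$ consist of $n\geqslant1$ nodes of level $j$, and put $\varepsilon=\min(n,j)^{-1/48}$. Then*
$$
X(A,A)\ll\varepsilon\,n^22^{K-j}.
$$

*Proof.* Let $R$ be the largest power of two not exceeding $1/\varepsilon$. For each node $\beta$ of level $r$, let $A(\beta)$ be the part of $A$ below $\beta$. Say that $\beta$ and $\beta'$ *resonate* if
$$
|u\beta'-u'\beta|\leqslant C_0R
$$
for some integers $(u,u')\ne(0,0)$ with $|u|,|u'|<R$. Here $C_0$ is a large absolute constant. For large $j$ we have $C_0R<2^r$, which forces $uu'\ne0$. Each node thus resonates with $O(R^3)$ nodes.

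Let $m\in A(\beta)$ and $m'\in A(\beta')$, and put $s=K-\lg R$. Suppose that two distinct collisions below $(m,m')$ have the same ancestors $(c,c')$ at level $s$. Subtracting the corresponding instances of (3) gives
$$
|uc'-u'c|\ll R2^s/s
$$
for some $(u,u')$ as above. Since $c=2^{s-r}(\beta+O(1))$, and likewise for $c'$, the nodes $\beta$ and $\beta'$ resonate. In the absence of resonance, $X(m,m')$ is therefore at most the number of near pairs of level $s$ below $(m,m')$, which is $O(2^{K-j}/R)$.

For resonant nodes we use the inequality
$$
X(B,B')\leqslant\tfrac32\bigl(X(B,B)+X(B',B')\bigr).
$$
To prove it, cut the line into cells of length $2^{1-K}$. Any two nodes with values in the same cell collide, and every collision involves equal or adjacent cells. Now apply $ab\leqslant(a^2+b^2)/2$ to the cell counts.

The resonant contribution is consequently $\ll R^3\sum_\beta X(A(\beta),A(\beta))$. Two nodes in the same $A(\beta)$ differ by less than $2^{j-r}$. Lemma 3 applies to all such pairs, except for at most $3n$ pairs with $|m-m'|\leqslant1$, to which we apply Lemma 2. Altogether,
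$$
X(A,A)\ll n^22^{K-j}\Bigl(\frac1R+\frac{R^3}n+\frac{R^3}{j^{1/12}}\Bigr)\ll\varepsilon\,n^22^{K-j}.\qquad∎
$$

### 2.4 Cancellation between levels

**Lemma 5.** *Let $A$, $n$ and $\varepsilon$ be as in Lemma 4. For $4j\leqslant K\leqslant8j$ and $2\leqslant p<\infty$,*
$$
\|g_K^A-g_{4j}^A\|_p^p\ll\varepsilon^{1/4}\,(n/j)^p\,\delta_j .
$$

*Proof.* Write $G=g_K^A-g^A_{4j}=\sum_{4j\leqslant i<K}d_i$, where
$$
d_i=\sum_{a\in A_i}h_a,\qquad h_a=w_{2a}\mathbf 1_{I_{2a}}+w_{2a+1}\mathbf 1_{I_{2a+1}}-w_a\mathbf 1_{I_a}.
$$
The step function $h_a$ is supported on $I_a$, has integral zero, and has at most four discontinuities. By (2) and Lemma 1,
$$
|h_a|\ll j^{-2}\mathbf 1_{I_a}+j^{-1}\mathbf 1_{J_{2a+1}}.
$$
In particular, $\|h_a\|_\infty\ll1/j$ and $\|h_a\|_1\ll2^{-i}/j$.

Put $S=(n/j)^22^{-j}$. Lemma 2, together with Lemma 4 at level $i+1$, gives
$$
\|d_i\|_2^2\ll j^{-4}n^2\delta_j+j^{-2}2^{-i}\,\varepsilon n^22^{i-j}\ll\varepsilon S. \tag{6}
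$$

Now let $a\in A_i$ and $a'\in A_{i+l}$, with $i\leqslant i+l<K$. We have $\int h_ah_{a'}=0$ unless $I_{a'}$ contains a discontinuity of $h_a$. In that case $a$ and the ancestor of $a'$ at level $i$ form a near pair, and there are $O(n^22^{i-j})$ such pairs.

At large levels, (2) and (3) show that non-consecutive grandchildren of a node have disjoint intervals. A point therefore lies in the intervals of at most two of the four grandchildren, and of at most $2^{\lceil l/2\rceil}$ descendants $l$ levels down. It follows that
$$
\Bigl|\int d_id_{i+l}\Bigr|\ll n^22^{i-j}\cdot2^{l/2}\cdot\frac{2^{-i-l}}{j^2}=2^{-l/2}S .
$$
By (6), the same integral is also $O(\varepsilon S)$, so it is $O(\varepsilon^{1/2}2^{-l/4}S)$. Summing over $i$ and $l$ gives
$$
\|G\|_2^2\ll j\,\varepsilon^{1/2}S=\varepsilon^{1/2}(n/j)^2\delta_j .
$$
Finally, the Cauchy–Schwarz inequality gives $\|G\|_p^p\leqslant\|G\|_2\,\|G\|_{2p-2}^{p-1}$. By Lemma 2, the last factor is $\ll(n/j)^{p-1}\delta_j^{1/2}$. ∎

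### 2.5 Proof of Theorem 2

*Existence and integrability.* Fix $p\geqslant2$ and a node $m$ of level $k\geqslant1$. Put $W_K=k\,g_K^m$ and $\alpha=1/192$.

For $j\geqslant k$, group the descendants of $m$ at level $j$ by bins of length $\delta_j/4$, as in Lemma 2. Let $n_b$ be the sizes of the nonempty groups, and put $z_b=kn_b/j$. Then
$$
\delta_j\sum_bz_b=\delta_k,\qquad\delta_j\sum_bz_b^p\asymp\|W_j\|_p^p,\qquad\min(n_b,j)\geqslant\frac jk\min(z_b,1).
$$
Apply Lemma 5 to each group. The resulting functions have supports of bounded overlap, so for $4j\leqslant K\leqslant8j$,
$$
\|W_K-W_{4j}\|_p^p\ll\Bigl(\frac kj\Bigr)^\alpha\delta_j\sum_b\bigl(z_b^p+z_b^{p-\alpha}\bigr)\ll\Bigl(\frac kj\Bigr)^\alpha\bigl(\delta_k+\|W_j\|_p^p\bigr). \tag{7}
$$
The last step uses $z^{p-\alpha}\leqslant z+z^p$.

Let $y_i=\delta_k^{-1/p}\|W_{2^ik}\|_p$. Lemma 2 bounds $y_0$, $y_1$ and $y_2$, and (7) gives
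$$
y_{i+3}\leqslant y_{i+2}+O(2^{-i\alpha/p})(1+y_i).
$$
The error factors are summable, so $(y_i)$ is bounded uniformly in $m$. By (7) again, $(W_K)$ is a Cauchy sequence in $L^p$. Thus $g^m_K$ has a limit $f_m$ in $L^p$, which must be the density of its weak limit $\mu_m$. For $K\geqslant4k$ we obtain
$$
\|kf_m\|_p^p\ll\delta_k,\qquad\|k(f_m-g_K^m)\|_p^p\ll(k/K)^\alpha\,\delta_k. \tag{8}
$$
Taking $f=f_2+f_3$ proves the first assertion.

*Positivity.* By the Cauchy–Schwarz inequality and (8), the set $\{f_m>0\}\subset I_m$ has measure at least
$$
\pi_m^2/\|f_m\|_2^2\gg\delta_k .
$$
We have $f\geqslant f_m$ almost everywhere, and every $t\in[0,2]$ belongs to some $I_m$ at each level $k$. Hence $f$ is positive on a fixed proportion of $[t-5\delta_k,\,t+5\delta_k]$ for every $k$. The set $\{f=0\}\cap[0,2]$ thus has no Lebesgue density point, so it has measure zero.

*The counting formula.* Let $C(Q,t)$ be the count in the third assertion. Since $J_1=I_1$, equations (5) and (2) give
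$$
C(2^{K+1},t)=N^1_K(t)=(K\ln2+O(1))\,g_K^1(t).
$$
By (8), $\|f-g^1_K\|_2^2\ll K^{-\alpha}$. This is summable along $K_i=i^{384}$, so $g^1_{K_i}\to f$ almost everywhere. Since $K_{i+1}/K_i\to1$ and $C(Q,t)$ is nondecreasing in $Q$, the limit holds for all $Q\to\infty$. ∎

## 3. Arithmetic coincidences and peaks of the density

The exponent $p=\infty$ cannot be reached in Theorem 2, even locally.

**Theorem 3.** *The density $f$ is essentially unbounded on every nonempty open subinterval of $[0,2]$. In particular, no version of it is continuous at any point of $[0,2]$.*

Near a given point, the toll is approximately an affine function of $\nu(x)-\theta x$, for a slope $\theta$ that varies with the point. We look for slopes at which many digit strings give exactly the same value.

**Definition.** A *$\theta$-relation* is a nonzero, finitely supported sequence $e_i\in\{0,\pm1\}$ such that
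$$
\sum_ie_i\,(i-\theta)\,2^{-i}=0 .
$$

**Lemma 6.** *There is a dense set of reals $\theta$ with the following property. Along a sequence of integers $k\to\infty$, there are $M_k$ $\theta$-relations with pairwise disjoint supports in $(k,3k/2]$, where $M_k/\ln\ln k\to\infty$.*

The construction is given in Appendix A.

*Proof of Theorem 3.* Let $V$ be the given interval, and choose a node $m$ of level $k_0\geqslant2$ with $I_m\subset V$.

*Choice of a point.* Put $\bar x=m2^{-k_0}$, and let $\beta<2$ be slightly larger than $\nu(\bar x)/\bar x$. The terms $(i-\beta)2^{-i}$, $i>k_0$, are positive, and each is smaller than the sum of the later ones. By the classical greedy argument, their subsums fill the interval $[0,(k_0+2-\beta)2^{-k_0}]$. This interval contains $\beta\bar x-\nu(\bar x)$.

The digits of $\bar x$ therefore extend to an infinite sequence $(x_i^*)$ for which
$$
x^*=\sum_ix_i^*2^{-i}\quad\text{and}\quad y^*=\sum_ii\,x_i^*2^{-i}\quad\text{satisfy}\quad y^*=\beta x^*.
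$$
We choose $\beta$ so that $\theta=\beta-1/\ln2$ is as in Lemma 6. The gradient of $\Phi(x,y)=y/x+\lg x$ at $(x^*,y^*)$ is then $(-\theta,1)/x^*$.

Take a large $k$ from Lemma 6, and put $k'=\lfloor3k/2\rfloor$ and $K=\lfloor7k/4\rfloor$. We build numbers $x\in[1,2)$ with $K$ fractional digits, the first $k$ of which are $x_1^*,\dots,x_k^*$.

*The middle digits.* For each of the $M_k$ relations, put ones either at all its positions with $e_i=1$, or at all those with $e_i=-1$. Put zeros elsewhere in $(k,k']$. This gives $2^{M_k}$ distinct strings, all making the same contribution to $\nu(x)-\theta x$.

*The last digits.* Fix one middle string, and let $c_0$ be the resulting node of level $k'$. Put $l=\lceil\lg K\rceil$ and $c_{i+1}=2^l(2c_i+1)$. As long as $c_{i+1}$ has level at most $K$, its interval starts at $\tau(2c_i+1)$ and, by (2), has length at most $2/(2c_i+1)$. Thus
$$
I_{c_{i+1}}\subset J_{2c_i+1}\subset I_{c_i}.
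$$
By (5), some point $t$ satisfies $N_K^{c_0}(t)\gg k/\ln k$. In other words, there are $\gg k/\ln k$ choices of the digits in $(k',K]$ for which $|\tau(x)-t|\leqslant5\delta_K$.

*Combining the choices.* Keep one of these endings and replace the middle string by any other. Both points $(x,\nu(x))$ lie within $O(k2^{-k})$ of $(x^*,y^*)$, and they have the same value of $\nu(x)-\theta x$. By Taylor's formula, the toll changes by $O(k^24^{-k})=o(\delta_K)$.

We have thus found $\gg2^{M_k}k/\ln k$ nodes $a$ of level $K$ with
$$
I_a\subset V\cap[t-11\delta_K,\ t+11\delta_K].
$$
Each of them carries mass $\pi_a\gg2^{-K}$. The essential supremum of $f$ on $V$ is therefore $\gg2^{M_k}/\ln k$, which tends to infinity. ∎

## 4. Conclusion

The toll of an optimal dice roller is spread over all of $[0,2]$: a Borel subset has positive limiting probability exactly when it has positive Lebesgue measure. Exact coincidences between binary expansions produce arbitrarily high peaks of the density in every subinterval. These peaks are rare enough for every power of the density to remain integrable.

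**Prospective future work.** Lemma 3 relies on the factor $1/x$ in the toll. It does not apply to the Knuth–Yao function itself, and we do not know whether $\nu(U)=\sum_kkb_k2^{-k}$, with independent fair bits $b_k$, has a density. It would also be interesting to find the true decay of the measure of $\{f>\lambda\}$. Our results show that it is positive for every $\lambda$ and decreases faster than any power of $\lambda$.

## Appendix A. Constructing many disjoint relations

We prove Lemma 6. Let $D(z)=\sum c_iz^i$ be a polynomial with coefficients in $\{0,\pm1\}$ and $D(2)\ne0$, and put $\sigma(D)=\sum i\,c_i2^i$. Suppose that
$$
e=\theta+\sigma(D)/D(2)
$$
is an integer. Then placing $c_i$ at position $e-i$ gives a $\theta$-relation supported in $[e-\deg D,\,e]$.

A *move* replaces a term $z^i$ by $z^{i+1}-z^i$. It preserves $D(2)$ and adds $2^{i+1}$ to $\sigma(D)$. Starting from $D=1$, repeated moves on the leading term give the identity of Borwein and Loring [3]:
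$$
n2^{-n}=\sum_{i=1}^l(n+i)2^{-n-i},\qquad n=2^{l+1}-l-2 .
$$
This yields about one relation per dyadic range of positions. To obtain more, we start from a periodic pattern.

**The slopes.** Let $q=7^a$ with $a\geqslant1$, and let $G_0$ be the polynomial whose coefficients are the binary digits of $q$. Choose an odd integer $d\geqslant\deg G_0+2$, and put $b=2^d\geqslant32$. Apply moves to the leading term of $G_0$ until the degree is $d-1$. The result $G$ begins with $z^{d-1}-z^{d-2}$ and satisfies
$$
G(2)=q,\qquad\sigma(G)=b+\kappa_q,
$$
where the integer $\kappa_q$ does not depend on $d$. We consider all $\theta$ such that
$$
\theta\equiv\frac{db}{b-1}-\frac{\sigma(G)}q\pmod 1. \tag{9}
$$

These slopes are dense. Indeed, the order $\ell$ of $2$ modulo $q$ is odd, and the powers of $8$ run through all the residues modulo $q$ that are congruent to $1$ modulo $7$. Each such residue therefore equals $2^d$ for arbitrarily large odd $d$. Since $db/(b-1)-d\to0$, the closure of the set of slopes contains a translate of $7^{1-a}\mathbb Z$ for every $a$.

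From now on $q$, $d$ and $\theta$ are fixed, and implied constants may depend on them.

**The number of repetitions.** Put $Z=qd\ell$, which is odd, and let $\omega$ be the order of $b$ modulo $Z$. Let $T$ be large. Choose a set $S\subset\{\omega,2\omega,\dots,T\omega\}$ of size $Z-2$ that contains $T\omega$. The even number $2+\sum_{i\in S}b^i$ is divisible by $Z$, so
$$
s=\frac{b-1}{2qd}\Bigl(2+\sum_{i\in S}b^i\Bigr) \tag{10}
$$
is an integer multiple of $\ell$. We obtain $\binom{T-1}{Z-3}\geqslant T^2$ distinct values of $s$. They all lie in $[s_0,1.1s_0]$, where $s_0=(b-1)b^{T\omega}/(2qd)$.

Fix a multiple $W$ of $\ell$ with $W=1.5s_0+O(1)$, the same for all $S$, and put $w=W-s$. For large $T$,
$$
\ell\mid w,\qquad T\omega<W/6\leqslant w<s .
$$

**The relations.** Start from
$$
D_0(z)=G(z)\bigl(1+z^d+\dots+z^{d(s-1)}\bigr).
$$
Its value at $2$ is $B=q(b^s-1)/(b-1)$. Summing $\sum_{i<s}ib^i$ gives
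$$
\sigma(D_0)=B\Bigl(\frac{\sigma(G)}q-\frac{db}{b-1}+ds\Bigr)+\frac{qds}{b-1}. \tag{11}
$$
We make two changes, both of which keep the coefficients in $\{0,\pm1\}$ and preserve the value $B$.

- For each $i\in S\cup\{w\}$, undo a move at the top of the $i$-th copy of $G$, replacing $z^{di-1}-z^{di-2}$ by $z^{di-2}$. This lowers $\sigma$ by $b^i/2$.
- Apply moves to the leading term $z^{ds-1}$ until the degree is $d(w+2s)-2$. This raises $\sigma$ by $b^{w+2s}/2-b^s$.

Call the result $D$. By (10), the last term of (11) equals $1+\frac12\sum_{i\in S}b^i$. After the two changes it becomes
$$
1-\tfrac12b^w+\tfrac12b^{w+2s}-b^s=\tfrac12(b^s-1)(b^W+b^w-2).
$$
Therefore
$$
\frac{\sigma(D)}{D(2)}=\frac{\sigma(G)}q-\frac{db}{b-1}+ds+\frac{b-1}{2q}\bigl(b^W+b^w-2\bigr).
$$
The last term is an integer, because $b$ is even and $b^W\equiv b^w\equiv1\pmod q$. By (9), $D$ gives a $\theta$-relation. Since $\deg D<2dW$, every position in its support has the form
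$$
E+\frac{b-1}{2q}\,b^w+O(W),\qquad\text{where }E=\frac{b-1}{2q}\,b^W .
$$

Different sets $S$ give different exponents $w\geqslant W/6$, so the supports are pairwise disjoint for large $T$. All their positions are $(1+o(1))E$, so they lie in $(k,3k/2]$ for $k=\lfloor4E/5\rfloor$. There are at least $T^2$ relations, while $\ln\ln k=O(T)$. This proves Lemma 6. ∎
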